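# A Short Proof of the Contraction Property for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Hansen's theorem that the dynamic programming operator of a stochastic shortest path problem acts as a multi-stage contraction when started from a uniformly improvable value function. Costs may have any sign, and improper policies are allowed. The proof assembles one stationary policy from the actions that a finite-horizon greedy policy takes at its earliest possible visit to each state. With $n$ nonterminal states and smallest positive transition probability $p$, it shows that $n$ stages contract by the factor $1-p^n$ on the whole set of uniformly improvable value functions. Both constants are sharp, and neither depends on the costs. A compactness version of the construction covers the partially observable case.

## 1 Introduction

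In a stochastic shortest path problem, a controller steers a Markov process to a terminal state at least expected total cost [2]. Since costs are not discounted and some policies may never terminate, the dynamic programming operator $T$ need not be a contraction. The usual route to convergence rates and stopping rules is therefore unavailable.

Hansen [5] observed that contraction is recovered when dynamic programming starts from a value function $J$ with $TJ\le J$. This is his Theorem 6, the general result of that paper. It yields geometric convergence and Bellman residual bounds with no restriction on costs. His argument introduces an auxiliary finite-horizon decision process and an algorithm that solves it up to a horizon determined by $J$.

In this paper, we prove the theorem directly from the definitions. The proof uses no auxiliary problem, no estimate of how fast costs grow, and no property of the optimal value function. It consists of two standard observations, proved in Section 3, and one construction, given in Section 4.1. Section 4.2 recovers the suboptimality bounds of [5], and Section 5 treats partial observability.

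## 2 Background

### 2.1 Stochastic shortest path problem

The model is that of Bertsekas and Tsitsiklis [2]. The state set $S$ consists of a terminal state $t$ and $n\ge1$ other states, and the action set $U$ is finite. Action $u$ moves the process from $i$ to $j$ with probability $p_{ij}(u)$, at a real cost $g(i,u,j)$. We write $g(i,u)$ for the expected cost, $x_k$ for the state at stage $k$, and $p$ for the smallest positive transition probability.

The value $J_\mu(i)$ of a stationary policy $\mu:S\to U$ is the upper limit, as $N\to\infty$, of its expected $N$-stage cost from $i$. The optimal value function is $J^*=\inf_\mu J_\mu$.

**Definition 1.** *A stationary policy is* proper *if it reaches $t$ with probability 1 from every state, and* improper *otherwise.*

For finite $S$, this is equivalent to reaching $t$ with positive probability from every state, which is the form used in [5]. We make the same assumptions as that paper.

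**Assumption 1.** *State $t$ is absorbing and cost-free under every action.*

**Assumption 2.** *Some stationary policy is proper.*

**Assumption 3.** *If $\mu$ is improper, then $J_\mu(i)=+\infty$ for some $i$.*

### 2.2 Dynamic programming

A *value function* is a bounded function $J$ on the states with $J(t)=0$. Inequalities are pointwise, $\|\cdot\|$ is the supremum norm, and $\mathbf 1$ is the indicator of the nonterminal states. The operators

$$T_\mu J(i)=g(i,\mu(i))+\sum_j p_{ij}(\mu(i))J(j),\qquad TJ(i)=\min_\mu T_\mu J(i)$$

are monotone. The *greedy* policy for $J$ is the policy $\mu$ with $T_\mu J=TJ$, where ties are broken by a fixed rule.

A value function is *uniformly improvable* if $TJ\le J$. By monotonicity, $T$ preserves this property. The value function of a proper policy has it, because $TJ_\mu\le T_\mu J_\mu=J_\mu$.

We call $T$ an *$m$-stage contraction* on a set of value functions if it maps the set into itself and there is a $\beta<1$ such that

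$$\|T^mJ-T^mJ'\|\le\beta\,\|J-J'\| \tag{1}$$

for all $J,J'$ in the set.

Under Assumptions 1–3, $J^*$ is finite and $TJ^*=J^*$ [2]. In the finite case, we need this fact only in Section 4.2.

### 2.3 Contraction and suboptimality bounds

When every policy is proper, (1) holds for all value functions and a suitable $m$ [2]. Hansen's theorem asserts (1) for uniformly improvable value functions without that hypothesis. His $m$ is computed from the initial value function. We prove the strongest reading of the statement, with one $m$ and one $\beta$ for all uniformly improvable pairs.

The argument in [5] computes, stage by stage, the states from which termination can still be avoided and the least cost of avoiding it. It appeals to the divergence of this cost to find a horizon within which every stationary policy with $J_\mu\le J$ may terminate. But $T^m$ follows a sequence of different greedy policies, and the passage to such sequences is left implicit.

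That passage needs an argument. Suppose each of two states offers a choice between exiting and crossing to the other state. The two policies that cross at exactly one state are both proper, yet alternating them can avoid termination forever. Our proof works with the sequence itself.

The special case $J'=J^*$ of (1) has a familiar easy proof. For an optimal proper policy $\mu^*$ and $J\ge J^*$, we have $0\le T^kJ-J^*\le T_{\mu^*}^kJ-T_{\mu^*}^kJ^*$. This gives geometric convergence, but does not compare two arbitrary uniformly improvable functions.

For other convergence rate results, see Schweitzer and Federgruen [12] and Bonet [3]. Error bounds are developed further in [6, 7, 8, 9]. The recent contraction theory of Peng, Stachurski and Yeh rests on a condition that, for finite stochastic shortest path problems, holds exactly when all stationary policies are proper [11, Proposition 5.3]. We know of no earlier statement of (1) for uniformly improvable functions with the constants obtained here.

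### 2.4 Partial observability

In Patek's model [10], the controller sees a symbol from a finite set $Z$ after each transition, instead of the state.

**Assumption 4.** *A symbol $z_t\in Z$ is observed exactly when the new state is $t$.*

The problem is then a completely observable one whose states are $t$ and the *beliefs* $b\in X$, where $X$ is the simplex of distributions on the nonterminal states. The cost $g(b,u)$ and the observation probabilities $P(z|b,u)$ are linear in $b$. For $z\ne z_t$, the updated belief $b^{u,z}$ is continuous in $b$ wherever $P(z|b,u)>0$. The operator is

$$TJ(b)=\min_{u\in U}\Big[g(b,u)+\sum_{z\neq z_t}P(z|b,u)\,J(b^{u,z})\Big],$$

with terms of probability zero omitted. Definition 1 and Assumptions 1–3 now refer to this belief process.

In Section 5 we use Patek's theorem, also taken as background in [5, Section 2.4]: $J^*$ is real-valued, $TJ^*=J^*$, and $T^k0\to J^*$ pointwise. It gives no rate of convergence. We also use the fact that $T$ maps a minimum of finitely many linear functions to another such minimum, which can be computed [13]. In particular, $J^*$ is finite and concave on a simplex, and hence bounded.

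## 3 Proper policies and termination

The following two lemmas are standard. The first is due to Bertsekas and Tsitsiklis [2], and appears for greedy policies as Theorem 2 of [5]. The proofs apply equally to states and to beliefs.

**Lemma 1.** *If $T_\mu V\le V$ for some value function $V$, then $\mu$ is proper and $J_\mu\le V$.*

*Proof.* By monotonicity, for every $N$ and every initial state $i$,

$$E_\mu\Big[\sum_{k<N}g(x_k,\mu(x_k))\Big]+E_\mu[V(x_N)]=T_\mu^NV(i)\le V(i).$$

All expected $N$-stage costs are thus at most $2\|V\|$, so $\mu$ is proper by Assumption 3. Then $E_\mu[V(x_N)]\to0$, which gives $J_\mu\le V$. $\square$

The *$m$-stage greedy process* for $J$ uses, at stage $k=0,\dots,m-1$, the greedy policy $\mu_k$ for $T^{m-k-1}J$. Let $r_m(J,i)$ be the probability that $x_m=t$ when this process starts at $i$.

**Lemma 2.** *For all value functions $J,J'$ and every state $i$,*

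$$T^mJ'(i)-T^mJ(i)\le\big(1-r_m(J,i)\big)\,\|J-J'\|.$$

*Proof.* We have $T^mJ=T_{\mu_0}\cdots T_{\mu_{m-1}}J$ and $T^mJ'\le T_{\mu_0}\cdots T_{\mu_{m-1}}J'$. On subtracting, the costs cancel and leave the upper bound $E[J'(x_m)-J(x_m)]$. The difference inside the expectation vanishes when $x_m=t$. $\square$

In particular, $T$ is nonexpansive: $\|TJ-TJ'\|\le\|J-J'\|$.

## 4 Completely observable case

### 4.1 Contraction property

It remains to show that the greedy process can terminate. When $TJ\le J$, the value of a state is lower the more stages remain. So among the possible visits to a state, the earliest has the lowest value, and we keep the action taken at that visit.

The idea has a deterministic ancestor in the analysis of the Bellman–Ford algorithm. There, predecessor pointers set at different times are shown to form a tree when there is no negative cycle [14, Chapter 7].

**Theorem 1.** *For any stochastic shortest path problem and any uniformly improvable value functions $J$ and $J'$,*

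$$\|T^nJ-T^nJ'\|\le(1-p^n)\,\|J-J'\|.$$

*Proof.* Fix a state $i$ and run the $n$-stage greedy process for $J$ from $i$. Put $V_k=T^{n-k}J$, so that

$$V_0\le V_1\le\dots\le V_n,\qquad T_{\mu_k}V_{k+1}=V_k .$$

Let $e(j)$ be the earliest stage $k\le n$ with $P(x_k=j)>0$, or $\infty$ if there is none. Set $d(j)=\min\{e(j),n-1\}$, and define a stationary policy and a value function by

$$\mu(j)=\mu_{d(j)}(j),\qquad V(j)=V_{d(j)}(j).$$

Write $j\to l$ if $p_{jl}(\mu(j))>0$. When $e(j)<n$, the greedy process can be at $j$ at stage $e(j)$, and it then takes action $\mu(j)$. Hence

$$j\to l\ \text{ and }\ e(j)<n\quad\Longrightarrow\quad e(l)\le e(j)+1. \tag{2}$$

It follows that $d(l)\le d(j)+1$ whenever $j\to l$, the case $d(j)=n-1$ being trivial. Thus $V(l)\le V_{d(j)+1}(l)$ whenever $j\to l$, and so

$$T_\mu V(j)\le T_{\mu_{d(j)}}V_{d(j)+1}(j)=V(j)\qquad\text{for every } j.$$

By Lemma 1, $\mu$ is proper. So there is a path $i\to\dots\to t$, and a shortest one has at most $n$ steps. Applying (2) along it, starting from $e(i)=0$, gives $e(t)\le n$.

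The greedy process therefore has a possible trajectory that reaches $t$ within $n$ steps. Each step has probability at least $p$, so $r_n(J,i)\ge p^n$. Now apply Lemma 2, and exchange the roles of $J$ and $J'$. $\square$

**Example.** Both constants are sharp. Take states $1,\dots,n$, one action, and zero costs. From state $j$, the process advances to $j+1$ with probability $p\le1/2$ and otherwise returns to state 1, where $n+1$ means $t$. The functions $J=0$ and $J'=\mathbf 1$ are uniformly improvable. The difference $T^mJ'(1)-T^mJ(1)$ equals $1$ for $m<n$ and $1-p^n$ for $m=n$.

### 4.2 Implications

The consequences drawn in [5] now follow by the usual contraction estimates.

**Theorem 2.** *Let $J$ be uniformly improvable and let $\mu$ be greedy for $J$. Then $\mu$ is proper, $J^*\le J_\mu\le TJ\le J$, and*

$$\|J-J^*\|\le\frac{n}{p^n}\,\|TJ-J\|,\qquad \|T^kJ-J^*\|\le(1-p^n)^{\lfloor k/n\rfloor}\|J-J^*\|. \tag{3}$$

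*The policies $\mu^0,\mu^1,\dots$ of policy iteration, with $\mu^0$ proper, satisfy $J^*\le J_{\mu^k}\le T^kJ_{\mu^0}$. Their values therefore converge at least as fast.*

*Proof.* Since $T_\mu(TJ)\le T_\mu J=TJ$, Lemma 1 shows that $\mu$ is proper and $J_\mu\le TJ$. Applied to policy iteration, this gives $J_{\mu^{k+1}}\le TJ_{\mu^k}$, and the last claim follows by induction.

The fixed point $J^*$ is uniformly improvable. Theorem 1 and nonexpansiveness therefore give the second bound in (3), and also

$$\|J-J^*\|\le\|J-T^nJ\|+\|T^nJ-J^*\|\le n\|TJ-J\|+(1-p^n)\|J-J^*\|.$$

Rearranging gives the first bound. $\square$

Like the general bound in [5], this residual bound is usually too loose for practical use. For positive costs, Hansen's Theorem 5 gives a useful one. Its proof is already short, and we recall it for completeness.

Suppose transitions between nonterminal states cost at least $c>0$, and transitions from nonterminal states into $t$ cost at least $a$. A policy $\nu$ with $J_\nu\le J$ is proper by Assumption 3. If it takes $N_\nu(i)$ stages on average from $i\ne t$, then $J(i)\ge J_\nu(i)\ge a+c(N_\nu(i)-1)$, which bounds $N_\nu(i)$.

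Now let $J$ be uniformly improvable and take $\nu$ greedy for $J^*$, so that $J_\nu=J^*\le J$. Iterating $J\le T_\nu J+\|TJ-J\|\mathbf 1$ gives the first inequality below, which is due to Bertsekas [1]:

$$J(i)-J^*(i)\le\|TJ-J\|\,N_\nu(i)\le\|TJ-J\|\Big(\frac{J(i)-a}{c}+1\Big).$$

## 5 Partially observable case

Hansen also asserts the contraction property under partial observability. There are now infinitely many states, so compactness takes the place of counting them. As before, we build a stationary policy by keeping the lowest value seen at each state.

### 5.1 Contraction property

For $C\ge0$, let $B_C$ be the set of value functions with $\|J-J^*\|\le C$. By nonexpansiveness, $T$ maps $B_C$ into itself. Every initial value function, uniformly improvable or not, lies in some $B_C$.

**Theorem 3.** *For any partially observable stochastic shortest path problem and any $C\ge0$, there is an $m\ge1$ such that (1) holds on $B_C$ with $\beta=1-1/m$.*

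*Proof.* By Lemma 2, it suffices to find $m$ with $r_m(J,b)\ge1/m$ for all $J\in B_C$ and $b\in X$. Suppose there is none.

Call $(b,v)\in X\times\mathbb R$ *stalled* if it is a limit of pairs $(b_k,T^{m_k}J_k(b_k))$ with

$$J_k\in B_C,\qquad m_k\to\infty,\qquad r_{m_k}(J_k,b_k)\to0.$$

Functions in $B_C$ are bounded in absolute value by $K=\|J^*\|+C$, and $X$ is compact. So our supposition yields a stalled pair.

Given any stalled pair $(b,v)$, pass to a subsequence along which the first action of the greedy process is a fixed $u$. Then

$$r_{m_k}(J_k,b_k)=P(z_t|b_k,u)+\sum_{z\ne z_t}P(z|b_k,u)\,r_{m_k-1}(J_k,b_k^{u,z}),$$

$$T^{m_k}J_k(b_k)=g(b_k,u)+\sum_{z\ne z_t}P(z|b_k,u)\,T^{m_k-1}J_k(b_k^{u,z}).$$

The first identity shows that $P(z_t|b,u)=0$, and that $r_{m_k-1}(J_k,b_k^{u,z})\to0$ whenever $P(z|b,u)>0$. Along a further subsequence, $T^{m_k-1}J_k(b_k^{u,z})$ converges to some $v_z$ for each such $z$. Each pair $(b^{u,z},v_z)$ is then stalled. In the second identity, the terms for the other symbols tend to zero by boundedness, so

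$$v=g(b,u)+\sum_{z\ne z_t} P(z|b,u)\,v_z. \tag{4}$$

Let $R\subseteq X$ be the nonempty set of beliefs that occur in stalled pairs. For $b\in R$, put $V(b)=\inf\{v:(b,v)\text{ is stalled}\}$. Let $\mu(b)$ minimize

$$g(b,u)+\sum_{z\ne z_t}P(z|b,u)V(b^{u,z})$$

over the actions whose possible successors all lie in $R$. We have just shown that such actions exist. By (4), the minimum is at most $v$ for every stalled pair $(b,v)$. Hence $T_\mu V\le V$ on $R$.

On $X\setminus R$, let $\mu$ be greedy for $J^*$ and put $V=J^*+2K$. Set $V(t)=0$. Then $V\le J^*+2K$ everywhere, so on $X\setminus R$ we also have $T_\mu V\le J^*+2K=V$.

By Lemma 1, $\mu$ is proper. But from $R$ it never reaches $t$, a contradiction. $\square$

**Example.** In contrast to Theorem 1, $m$ must depend on the initial value function, even if that function is uniformly improvable. Take two nonterminal states and unit costs, and let only termination be observed. There are two actions.

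- Under *wait*, state 1 stays put with probability $1/4$ and otherwise moves to state 2. State 2 stays put.
- Under *go*, state 1 stays put with probability $1/2$ and otherwise terminates. State 2 terminates.

Assumptions 1–4 hold. Given $m$, let $J(b)=2+(m+3)4^m\,b(1)$. The action *go* shows that both $J$ and $J+\mathbf 1$ are uniformly improvable.

Start in state 1. Waiting $m$ times costs $2m+5$ with final cost $J$, and $2m+6$ with final cost $J+\mathbf 1$. Any other sequence of $m$ actions leaves probability at least $2\cdot4^{-m}$ on state 1, and so costs at least $2m+6$ in either case. Therefore $\|T^m(J+\mathbf 1)-T^mJ\|=1$, and (1) fails for this $m$.

### 5.2 Implications

The proof of Theorem 2 carries over with $n$ and $p^n$ replaced by $m$ and $1/m$. For policy iteration, the initial policy must be proper, with a bounded value function satisfying $J_{\mu^0}=T_{\mu^0}J_{\mu^0}$.

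Theorem 3 gives no formula for $m$. It nevertheless yields Hansen's conclusion that an $\epsilon$-optimal policy can be computed, for rational data and rational $\epsilon>0$. (For positive costs, see also [4].)

Let $J$ be the value function of the uniform random policy, a choice credited to Scherrer in [5]. By Assumption 2, the underlying finite Markov chain can reach $t$ from every state. So $J$ is finite, linear in $b$, and computable. It is uniformly improvable, because a minimum is at most an average.

For $k=1,2,\dots$, put $L_k=T^kJ-\epsilon\mathbf 1$ and test whether $T^kL_k\ge L_k$. Both sides are minima of finitely many linear functions, so linear programming decides the test. By Theorem 3 with $C=\|J-J^*\|+\epsilon$, both $T^kJ$ and $T^kL_k$ converge uniformly to $J^*$. The test therefore eventually succeeds.

When it does, monotonicity gives $J^*=\lim_{s\to\infty}T^{sk}L_k\ge L_k$. By Lemma 1, the greedy policy $\mu$ for $T^kJ$ then satisfies $J_\mu\le T^kJ\le J^*+\epsilon\mathbf 1$.

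## 6 Conclusion

Uniform improvability makes the earliest possible visit to a state the one with the lowest value. The actions taken at these visits form a proper policy, and the greedy process can reach the terminal state in no more steps than that policy needs. This proves the contraction property with sharp constants that do not depend on the costs or on the initial value function. Under partial observability the property still holds, but the number of stages necessarily depends on the initial value function.
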